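# The Forecast Horizon of Diagram Expansions for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagram expansions predict the expected test loss of Stochastic Gradient Descent (SGD) from statistics of the landscape at initialization. We determine, up to constant factors, how far ahead the diagrams with at most $d$ edges can see. We treat $T$ steps of single-pass SGD at learning rate $\eta\le1$, in the worst case over losses that are holomorphic and bounded by $1$ within distance $1$ of real weight space. In unrestricted dimension the horizon is
$$\eta T\asymp\min\{(\log d)^{4/3},\ \log(d/\eta)\}.$$
Before this time, the diagrams determine the loss to within $O(d^{-c})$. After it, every function of them has constant worst-case error, even if the diagrams are re-summed. In each fixed dimension, the exponent $4/3$ becomes $2$. Linear combinations of diagrams reach only $\eta T\asymp\log d$.

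## 1. Introduction

Perturbation theory predicts training from data gathered at initialization. For how long can such predictions hold?

*A Space-Time Approach to Analyzing Stochastic Gradient Descent* (henceforth [ST]) writes SGD's expected test loss as a series of diagrams. Its third-order predictions match experiment until about $\eta T=1$. To go further, [ST] re-sums infinite families of diagrams. One could also compute to higher order, or replace summation by a nonlinear rule such as Padé approximation.

We find the limit of all these improvements at once. We allow an arbitrary function of the diagrams' exact values, and we prove matching upper and lower bounds on the time it can reach.

### 1.1. Overview of the results

Write $\tau=\eta T$ for elapsed time.

**Theorem** (Theorems 1 and 2, Informal)**.** *For single-pass SGD on uniformly bounded analytic landscapes, the diagrams with at most $d$ edges determine the expected test loss until $\tau\asymp\min\{(\log d)^{\gamma},\log(d/\eta)\}$, and in the worst case no longer. Here $\gamma=4/3$ in unrestricted dimension, and $\gamma=2$ in any fixed dimension.*

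**Example 1.** Gradient flow on $l(\theta)=-\frac14\sin\theta$, started at $0$, has loss $-\frac14\tanh(\tau/4)$. This function has poles at $\pm2\pi i$, so its series diverges for $\tau>2\pi$. Adding orders does not carry the plain series past a constant time.

The classical remedy is to continue the loss curve analytically along a strip in complex time. With $d$ coefficients this reaches $\tau\asymp\log d$, and for general bounded functions on a strip no method reaches further. Our theorem shows that gradient flows can be predicted for longer, and that gradient noise can remove this advantage.

### 1.2. Where the exponent comes from

Here is the intuition. A gradient flow's linearization is symmetric, so in imaginary time it is a rotation. Singularities must therefore come from third derivatives. Where the gradient has size $g$, they lie at distance at least about $g^{-1/2}$ from the real time axis.

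A bounded loss forces $\int g^2\,dt\le2$, so typically $g\lesssim\tau^{-1/2}$. We can thus cover $[0,\tau]$ by about $\tau^{3/4}$ disks of analyticity. Each disk costs a constant factor in the order $d$, which gives $\log d\asymp\tau^{3/4}$.

For the converse we build a chain of $k$ coordinates, each set in motion by the square of its predecessor. Each link takes time $k^{1/3}$ and releases loss $1/k$. A diagram needs $2^k$ leaves to detect the $k$th link, which descent reaches in time $k^{4/3}$.

### 1.3. What noise changes

Near a saddle, a push of size $a$ becomes visible after time $\log(1/a)$. Diagrams record only moments of the gradient noise. Datapoints too rare to appear in a typical run can cancel the push's effect on those moments, provided $a\lesssim1/(Td^2)$. This gives the second barrier, $\log(d/\eta)$.

## 2. Background and Notation

### 2.1. Loss landscapes

A *landscape* in dimension $p$ is a distribution over functions $l_n$ that are holomorphic on the tube
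$$\{x+iy\in\mathbb C^p:\|y\|<1\},$$
bounded there by $1$ in modulus, and real on $\mathbb R^p$. Norms of vectors are Euclidean. The test loss is $l=\mathbb E\,l_n$. A landscape is *noiseless* if $l_n=l$ always.

This is a uniform version of the analyticity assumed in [ST]. A tube of width $R$ with bound $B$ reduces to it by rescaling, which replaces $\eta$ by $\eta B/R^2$.

### 2.2. Tensor conventions

For $\|\operatorname{Im}z\|\le\frac12$, Cauchy's estimate on a polydisk of radius $1/(2m)$ bounds the multilinear form $\nabla^ml_n(z)$ by $(2m)^m$ in operator norm. So on this half tube, for $l_n$ and likewise for $l$,
$$\|\nabla l_n\|\le2,\qquad\|\nabla^2l_n\|\le16,\qquad\|\nabla^3l_n\|\le K:=216.\tag{1}$$
We write $H=\nabla^2l$ and $J=\nabla^3l$. The letters $c,C$ denote positive constants, universal unless we say otherwise.

### 2.3. SGD terminology

By SGD we mean the *vanilla SGD* of [ST]:
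$$\theta_0=0,\qquad\theta_{t+1}=\theta_t-\eta\nabla l_{n_t}(\theta_t),$$
with independent datapoints $n_t$. Throughout, $0<\eta\le1$, $T\ge1$, $\tau=\eta T$, and $d\ge2$. The quantity to predict is $L_T=\mathbb E\,l(\theta_T)$.

*Gradient flow* is the solution of $\vartheta'=-\nabla l(\vartheta)$, $\vartheta(0)=0$. By (1) it exists for all real times. Its *loss curve* is $\Lambda(t)=l(\vartheta(t))$.

### 2.4. Diagrams and forecasts

**Definition 1** (Diagrams, after [ST])**.** A diagram consists of a finite rooted tree and a partition of its nodes. To evaluate it, draw an independent datapoint $n$ for each part. Put $\nabla^ml_n(0)$ at each degree-$m$ node of that part, contract along the edges, and take the expectation. We omit the known factor of $\eta$ per edge. A *leaf* is any node of degree $1$. A diagram is *tie-free* if its parts are singletons.

**Definition 2** (Forecasts)**.** An *order-$d$ forecast* is any function of $\eta$, $T$, and the values of the diagrams with at most $d$ edges. An *extended* order-$d$ forecast may use all diagrams with at most $d$ leaves. A forecast is *linear* if it is a finite linear combination of these values with weights independent of the landscape, or a pointwise limit of such combinations.

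A tree with at most $d$ edges has at most $d$ leaves. The re-summation of [ST] inserts degree-$2$ nodes along edges, which creates no leaves. Hence any function of the re-summed diagrams with at most $d$ edges is an extended order-$d$ forecast.

**Definition 3** (Horizon)**.** A class of forecasts has horizon $\asymp h$ if the following hold. When $\tau\le ch$, some member errs by at most $Cd^{-c}$ on every landscape. When $\tau\ge Ch$, every member errs by at least $c$ on some landscape.

## 3. The Horizon of the Diagram Calculus

### 3.1. Matching bounds

The appendices prove all of the statements below.

**Theorem 1** (Horizon in Unrestricted Dimension)**.** *Let $h=\min\{(\log d)^{4/3},\log(d/\eta)\}$.*

*(a) If $\tau\le ch$, some order-$d$ forecast predicts $L_T$ to within $Cd^{-c}$ on all landscapes of all dimensions.*

*(b) If $\tau\ge Ch$, there are two landscapes, of a common dimension at most $C\log d$, that agree on every diagram with at most $d$ leaves but whose values of $L_T$ differ by at least $c$.*

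In (b), every extended forecast errs by at least $c/2$ on one of the two landscapes. So ordinary and extended forecasts have the same horizon.

**Theorem 2** (Horizon in Fixed Dimension)**.** *Fix $p\ge1$ and let $h=\min\{(\log d)^2,\log(d/\eta)\}$. Both parts of Theorem 1 hold for landscapes of dimension $p$, with this $h$ and with constants depending on $p$.*

### 3.2. Exploiting the gradient structure

The main estimate behind Theorem 1(a) concerns gradient flows.

**Proposition 1** (Continuing a Loss Curve)**.** *Let $\Lambda,\tilde\Lambda$ be the loss curves of two landscapes of any dimensions. If their derivatives at $0$ agree through order $d$, then for all $\tau\ge0$,*
$$|\Lambda(\tau)-\tilde\Lambda(\tau)|\le2\exp\!\big(-d\,e^{-C\tau^{3/4}}\big).$$
*The hypothesis holds if the landscapes agree on all diagrams with at most $d$ edges.*

In fixed dimension, diagrams also reveal the landscape along a nearly invariant subspace. We may then continue analytically in space, where the flow travels only $O(\sqrt\tau)$.

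**Proposition 2** (Continuing a Landscape)**.** *Suppose two landscapes of dimension $p$ agree on all diagrams with at most $d$ edges. With $M=\lfloor(d/2)^{1/(p+1)}\rfloor$,*
$$|\Lambda(\tau)-\tilde\Lambda(\tau)|\le2\exp\!\big(16\tau-Me^{-4\sqrt{2\tau}}\big).$$
*If instead $\nabla^ml(0)=\nabla^m\tilde l(0)$ for all $m\le d$, the same bound holds with $M=d$.*

When $\eta$ is not tiny, SGD may leave the flow before the horizon. For that regime we continue analytically in a learning-rate schedule that switches the updates on in order of time.

**Proposition 3** (A Linear Forecast)**.** *An explicit linear order-$d$ forecast predicts $L_T$ on every landscape to within*
$$8e^{49\tau}d^{-1/200}+\sqrt d\,e^{-\sqrt d}.$$

## 4. Insights from the Bounds

### 4.1. Summing diagrams can waste information

**Corollary 1** (Linear Forecasts Stop at $\log d$)**.** *Linear order-$d$ forecasts, extended or not, have horizon $\asymp\log d$, uniformly in $\eta\le1$. Beyond it, they fail even on noiseless landscapes of dimension one.*

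This covers truncations of both series in [ST]. Nonlinear forecasts gain more than a constant factor exactly when $\log(1/\eta)/\log d\to\infty$ as $d\to\infty$.

### 4.2. Noise raises the cost of prediction

**Corollary 2** (The Order Needed to Reach Time $\tau$)**.** *Fix a sufficiently small accuracy $\delta>0$. Let $d_*$ be the least order at which some forecast has error at most $\delta$ on all landscapes. For sufficiently large $\tau$,*
$$d_*=e^{\Theta(\tau^{3/4})}\quad\text{if }\eta\le e^{-C\tau},\qquad\qquad d_*=e^{\Theta(\tau)}\quad\text{if }\eta\ge e^{-c\tau}.$$

### 4.3. Tensors see further than their contractions

**Corollary 3** (Three Kinds of Initial Data)**.** *Consider forecasts of gradient flow's loss $\Lambda(\tau)$ in unrestricted dimension.*

- *From the $d+1$ numbers $\Lambda(0),\dots,\Lambda^{(d)}(0)$, the horizon is $\asymp(\log d)^{4/3}$.*
- *From all diagrams with at most $d$ leaves, it is still $\asymp(\log d)^{4/3}$.*
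- *From the tensors $\nabla^ml(0)$ with $m\le d$, it is $\asymp(\log d)^2$.*

## 5. Hard Landscapes

Three constructions supply the lower bounds. We may raise a landscape's dimension by adding coordinates that it ignores.

### 5.1. The squaring chain

Let $k\ge10^6$ be an integer, and put $r=(3/(8k))^{1/3}$ and $\epsilon=e^{-21}$. For $m\in\{k,8k\}$ and $x\in\mathbb R^m$, with the convention $x_0=r$, define
$$P(x)=\sum_{j=1}^m\Big(\frac{x_j^3}3-\frac{rx_j^2}2-\frac{x_{j-1}^2x_j}{16}\Big),\qquad S(x)=\sum_{j=1}^mx_j^4,$$
$$l^{[m]}=\epsilon\,e^{-S}\sin P.$$
The cubic $P$ drives the dynamics. The sine and the factor $e^{-S}$ keep the loss bounded independently of dimension.

**Proposition 4.** *The functions $l^{[k]}$ and $l^{[8k]}$ are noiseless landscapes that agree on all diagrams with at most $2^k$ leaves. If $\tau\ge Ck^{4/3}$, their values of $L_T$ differ by at least $3\epsilon/40$.*

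### 5.2. The long ramp

In dimension one, let $k=\log(4d+4)$ and
$$l^0(\theta)=-\tfrac12\tanh(\theta/k),\qquad l^1(\theta)=l^0(\theta)-\tfrac12\tanh^{d+1}(\theta/2).$$

**Proposition 5.** *These noiseless landscapes have the same derivatives at $0$ through order $d$, and they agree on all diagrams with at most $d$ leaves. If $\tau\ge5k^2$, their values of $L_T$ differ by at least $1/8$.*

### 5.3. The tilted saddle

For datapoints $\xi\in[-1,1]$, let
$$l_\xi(\theta)=\tfrac14(\cos\theta-\xi\sin\theta).$$

**Proposition 6.** *If $\tau\ge C\log(d/\eta)$, there are two laws of $\xi$, depending on $d$ and $T$, that agree on all diagrams with at most $d$ leaves but whose values of $L_T$ differ by at least $1/10$.*

## 6. Related Work

Tree expansions of differential equations and their discretizations are classical (Butcher, 1963). Roberts (2018) expanded SGD's generalization error in the learning rate. [ST] extended this to all orders and introduced the diagrams we study. It observes that its predictions fail once the weight moves far, but it does not relate order to time. Bai et al. (2020) train Taylor approximations of networks and bound their error for wide two-layer models. Their small parameter is inverse width, whereas our question is how order buys time.

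Re-expansion after a conformal map is a standard way to extend a series. Costin & Dunne (2020) prove its optimality among functions bounded on a given domain, and Proposition 3 uses the same re-expansion. Trefethen (2019) quantifies the exponential loss of accuracy along a strip, which corresponds to horizon $\log d$. Zhu et al. (2026) use analytic continuation to repair divergent Carleman series. Proposition 1 passes the strip barrier by proving that every gradient flow in our class has a larger domain, which depends on the landscape. Proposition 4 shows that no further gain is possible. We know of no earlier bound of either kind.

Our constructions borrow several ideas. Chains that reveal one coordinate at a time underlie the oracle lower bounds of Nesterov (2004) and Carmon et al. (2020). Repeated squaring is a familiar source of exponential degrees, as in Khachiyan's example in semidefinite programming. The balance behind $\tau^{3/4}$ parallels the $\varepsilon^{-3/2}$ rate of Nesterov & Polyak (2006), on setting $\tau=\varepsilon^{-2}$. Lemma 3 is a nonlinear relative of logarithmic convexity (Agmon & Nirenberg, 1963). Proposition 6 matches moments by duality with polynomial approximation, as in Lepski et al. (1999).

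## 7. Conclusion

For single-pass SGD on uniformly bounded analytic landscapes, we have answered three questions in the worst case.

**How Far Can Diagrams See?** Order $d$ reaches time $\min\{(\log d)^{4/3},\log(d/\eta)\}$, up to constants. In fixed dimension, $2$ replaces $4/3$.

**Does Re-summation Extend the Horizon?** Compared with the best use of the original diagrams, it gains at most a constant factor.

**Is Linear Summation Optimal?** A suitable linear rule is optimal when $\eta$ is at least inverse-polynomial in $d$. For superpolynomially small $\eta$, no linear rule is.

### 7.1. Consequences

A diagrammatic theory of longer times must assume more than uniform analyticity. Our hard landscapes start near saddles or on gentle slopes, so they do not conflict with the long-time predictions of [ST] near a strict minimum.

Our results concern information. They assume exact diagram values, the constants are far from practical, and we do not show that the optimal nonlinear forecast can be computed efficiently.

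### 7.2. Questions

**Question 1.** *How does the exponent pass from $2$ to $4/3$ as the dimension grows from a constant to order $\log d$?*

**Question 2.** *Proposition 6 relies on rare datapoints. What is the horizon when the gradient noise is additive and has a known law?*

## References

Agmon, S. and Nirenberg, L. Properties of solutions of ordinary differential equations in Banach space. *Communications on Pure and Applied Mathematics*, 1963.

Anonymous. A space-time approach to analyzing stochastic gradient descent. *ICML submission*. Cited as [ST].

Bai, Y., Krause, B., Wang, H., Xiong, C., and Socher, R. Taylorized training: Towards better approximation of neural network training at finite width. *arXiv:2002.04010*, 2020.

Butcher, J. Coefficients for the study of Runge–Kutta integration processes. *Journal of the Australian Mathematical Society*, 1963.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

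Costin, O. and Dunne, G. Uniformization and constructive analytic continuation of Taylor series. *arXiv:2009.01962*, 2020.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

Nesterov, Y. Introductory lectures on convex optimization. *Kluwer*, 2004.

Nesterov, Y. and Polyak, B. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 2006.

Roberts, D. SGD implicitly regularizes generalization error. *NeurIPS Workshop*, 2018. arXiv:2104.04874.

Trefethen, L. N. Quantifying the ill-conditioning of analytic continuation. *arXiv:1908.11097*, 2019.

Zhu, M., Higuchi, H., Iwakiri, H., Nakamura, K., Sueishi, N., Tseng, S.-Y., and Tsutsui, S. Fixing divergence in Carleman linearization via analytical continuation. *arXiv:2607.05873*, 2026.

## Organization of Appendices

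- Appendix A proves the forecasting bounds, Propositions 1–3.
- Appendix B analyzes the hard landscapes, Propositions 4–6.
- Appendix C deduces the theorems and corollaries.

## A. How to Forecast

### A.1. Two standard estimates

**Lemma 1.** *Let $\Omega\subsetneq\mathbb C$ be a simply connected domain containing $[0,\tau]$. Let $f$ be holomorphic on $\Omega$, with $|f|\le1$ and a zero of order at least $m$ at $0$. Then*
$$|f(\tau)|\le\exp(-me^{-2I}),\qquad I=\int_0^\tau\frac{dt}{\operatorname{dist}(t,\mathbb C\setminus\Omega)}.$$

*Proof.* Let $\phi$ map $\Omega$ conformally onto the unit disk, with $\phi(0)=0$. Schwarz's lemma gives $|f|\le|\phi|^m$. The Schwarz–Pick lemma, applied on the largest disk in $\Omega$ centered at $t$, gives
$$\frac{|\phi'(t)|}{1-|\phi(t)|^2}\le\frac1{\operatorname{dist}(t,\mathbb C\setminus\Omega)}.$$
Integrating, $|\phi(\tau)|\le\tanh I\le1-e^{-2I}$. ∎

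**Lemma 2.** $|L_T-\Lambda(\tau)|\le36\sqrt\eta\,e^{17\tau}$.

*Proof.* Let $e_t$ be the $L^2$ norm of $\theta_t-\vartheta(\eta t)$. By (1), $\|\vartheta''\|\le32$, so each Euler step has local error at most $16\eta^2$. The gradient noises are martingale differences with second moment at most $4$. Hence for $t\le T$,
$$e_t\le16\eta\sum_{u<t}e_u+2\eta\sqrt T+16\eta^2T.$$
Grönwall's inequality gives $e_T\le(2\sqrt{\eta\tau}+16\eta\tau)e^{16\tau}$. Finally, $l$ is $2$-Lipschitz. ∎

### A.2. Proof of Proposition 1

Evaluate a tie-free diagram at $\vartheta(t)$ instead of $0$. Its time derivative is minus the sum of the diagrams obtained by attaching one new leaf. So $\Lambda^{(m)}(0)$ is a signed sum of diagrams with $m$ edges. This proves the proposition's last sentence.

Put $g(t)=\|\nabla l(\vartheta(t))\|$. Since $\Lambda'=-g^2$ and $|\Lambda|\le1$,
$$\int_{\mathbb R}g^2\le2.\tag{2}$$
By uniqueness of solutions, $g$ vanishes everywhere or nowhere. Assume for now that it vanishes nowhere, and define the local time scale
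$$s(t)=(Kg(t))^{-1/2}.$$

**Lemma 3** (Short Time Scales Cost Loss)**.** *For all real $t$,*
$$\int_{t-s(t)}^{t+s(t)}g^2\ge\frac1{4K^2s(t)^3}.$$

*Proof.* Let $v=\vartheta'$. Then $v'=-Hv$ and $v''=H^2v-J[v,v,\cdot]$. Differentiate $g^2=\|v\|^2$ twice and use the symmetry of $H$:
$$gg''+(g')^2=2\|Hv\|^2-J[v,v,v].$$
As $|g'|\le\|Hv\|$, we obtain
$$g''\ge-Kg^2.\tag{3}$$
This inequality is invariant under time reversal, so we may assume $g'(t)\ge0$. Write $s=s(t)$. If $g\ge g(t)/2$ throughout $[t,t+s]$, the integral is at least $g(t)^2s/4=1/(4K^2s^3)$.

Otherwise choose $t_2\in(t,t+s]$ with $g(t_2)<g(t)/2$. Let $t_1$ maximize $g$ on $[t,t_2]$, and put $\Gamma=g(t_1)$ and $s_1=s(t_1)\le s$. The point $t_1$ is either $t$ or an interior maximum, so $g'(t_1)\ge0$. By (3),
$$g(t_1+u)\ge\Gamma-\tfrac12K\Gamma^2u^2\ge\Gamma/2\qquad\text{for }0\le u\le\min(s_1,t_2-t_1).$$
Since $g(t_2)<\Gamma/2$, we must have $t_2-t_1>s_1$. The integral is therefore at least $\Gamma^2s_1/4=1/(4K^2s_1^3)\ge1/(4K^2s^3)$. ∎

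**Lemma 4** (Slow Flows Extend Far)**.** *The curve $\Lambda$ extends holomorphically, with $|\Lambda|\le1$, to*
$$V=\{t+i\sigma:|\sigma|<s(t)/2\}.$$

*Proof.* Fix $t$, and write $x=\vartheta(t)$, $g=g(t)$, $s=s(t)$. Solve $dz/d\sigma=-i\nabla l(z)$ with $z(0)=x$. The vector $u=\nabla l(z)$ obeys $du/d\sigma=-iH(z)u$.

Since $H(x)$ is real and symmetric, $-iH(x)$ is skew-Hermitian and does not change $\|u\|$. So within the half tube,
$$\Big|\frac d{d\sigma}\|u\|^2\Big|\le2\|H(z)-H(x)\|\,\|u\|^2\le2K\|z-x\|\,\|u\|^2.$$
As long as $\|u\|\le2g$ and $|\sigma|\le s/2$, we have
$$\|z-x\|\le2g|\sigma|\le\sqrt{g/K}<\tfrac12,$$
and hence $\|u\|\le ge^{Kg\sigma^2}\le ge^{1/4}<2g$. By continuity, the solution exists and stays in the half tube for all $|\sigma|\le s/2$.

Let $\Psi_\sigma$ be the flow of $-i\nabla l$, and set $\vartheta(t+i\sigma)=\Psi_\sigma(\vartheta(t))$. The differential of $\Psi_\sigma$ is complex-linear and preserves the field $-i\nabla l$. It therefore preserves $-\nabla l$ as well. Thus $\partial_t\vartheta=-\nabla l(\vartheta)$ and $\partial_\sigma\vartheta=i\,\partial_t\vartheta$ on $V$. These are the Cauchy–Riemann equations, so $l\circ\vartheta$ is the desired extension. ∎

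**Lemma 5** (The Domain Is Short)**.** *Let $\rho(t)=\operatorname{dist}(t,\mathbb C\setminus V)$. Then $\int_0^\tau dt/\rho(t)\le C\tau^{3/4}$.*

*Proof.* Suppose $\rho(t)<b$. Then some $t'$ with $|t'-t|<b$ has $s(t')<2b$. Lemma 3 at $t'$ gives
$$\int_{t-3b}^{t+3b}g^2\ge\frac1{32K^2b^3}.$$
By (2), the left side integrates over $t\in\mathbb R$ to at most $12b$. Markov's inequality then bounds the measure of $\{t:\rho(t)<b\}$ by $Ab^4$, where $A=384K^2$. Consequently
$$\int_0^\tau\frac{dt}{\rho(t)}\le\int_0^\infty\min(\tau,A\lambda^{-4})\,d\lambda=\tfrac43A^{1/4}\tau^{3/4}.\qquad∎$$

If $g\equiv0$, then $\Lambda$ is constant, and we take $V=\mathbb C$ and $1/\rho=0$. The proposition is trivial if both flows are constant.

Otherwise let $\Omega=V\cap\tilde V$. This region lies between the graphs of a positive continuous function and its negative, so it is simply connected and is not all of $\mathbb C$. Its complement is at distance $\min(\rho(t),\tilde\rho(t))$ from $t$. Lemma 5 gives
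$$I\le\int_0^\tau\Big(\frac1\rho+\frac1{\tilde\rho}\Big)\,dt\le C\tau^{3/4}.$$
Apply Lemma 1 to $(\Lambda-\tilde\Lambda)/2$. ∎

### A.3. Proof of Proposition 2

Let $A$ be a rooted tree with $|A|$ nodes whose root has subtrees $A_1,\dots,A_q$. Define its vector recursively by
$$v_A=\nabla^{q+1}l(0)[v_{A_1},\dots,v_{A_q},\cdot],\tag{4}$$
and define $\tilde v_A$ likewise from $\tilde l$.

**Aligning the landscapes.** The inner product $v_A\cdot v_B$ is the value of a tie-free diagram with $|A|+|B|-1$ edges. So the families $(v_A)$ and $(\tilde v_A)$, over $|A|\le d/2$, have the same Gram matrix. After an orthogonal change of coordinates in $\tilde l$, which preserves $\tilde\Lambda$, we may assume the families are equal.

**Finding a subspace.** For $0\le i\le p+1$, let $W_i=\operatorname{span}\{v_A:|A|\le M^i\}$. These are $p+2$ nested subspaces of $\mathbb R^p$, so $W_i=W_{i+1}$ for some $i\le p$. Call this space $W$, and let $\Pi$ be the orthogonal projection onto it.

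A tree whose root has $q\le M-1$ subtrees of size at most $M^i$ has at most $M^{i+1}\le d/2$ nodes. By (4) and multilinearity,
$$\nabla^{q+1}l(0)[u,\dots,u,\cdot]=\nabla^{q+1}\tilde l(0)[u,\dots,u,\cdot]\in W\qquad(u\in W,\ q<M).\tag{5}$$
Under the proposition's second hypothesis, (5) holds directly with $W=\mathbb R^p$ and $M=d$. From here on we use only (5) and $l(0)=\tilde l(0)$.

**Continuing in space.** For real unit vectors $u\in W$ and $e\in\mathbb R^p$, consider
$$\zeta\mapsto e\cdot\big(\nabla\tilde l(\zeta u)-\Pi\nabla l(\zeta u)\big).$$
This function is bounded by $4$ on the strip $|\operatorname{Im}\zeta|<\frac12$. By (5) it has a zero of order at least $M$ at $0$. Put $R=\sqrt{2\tau}$ and $\delta=4\exp(-Me^{-4R})$. Lemma 1 gives
$$\|\nabla\tilde l-\Pi\nabla l\|\le\delta$$
on the ball of radius $R$ in $W$. The same argument gives $\|\nabla l-\Pi\nabla l\|\le\delta$ there. Integrating along rays gives $|l-\tilde l|\le R\delta$ there.

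**Comparing the flows.** Solve $\omega'=-\Pi\nabla l(\omega)$, $\omega(0)=0$. This is gradient flow for $l|_W$, so $\int\|\omega'\|^2\le2$. By Cauchy–Schwarz, $\|\omega(t)\|\le R$ for $t\le\tau$.

Thus $\omega$ solves each of the two flow equations with defect at most $\delta$. By Grönwall's inequality, $\omega(\tau)$ lies within $\delta e^{16\tau}/16$ of both $\vartheta(\tau)$ and $\tilde\vartheta(\tau)$. Therefore
$$|\Lambda(\tau)-\tilde\Lambda(\tau)|\le\delta\big(\tfrac14e^{16\tau}+\sqrt{2\tau}\big)\le\tfrac12\delta e^{16\tau}.\qquad∎$$

### A.4. Proof of Proposition 3

For $|\zeta|<1$, run SGD with the complex learning rates
$$\eta_t=\eta\,\frac{w-1}{w+a_t},\qquad a_t=e^{32\eta t},\qquad w=\Big(\frac{1+\zeta}{1-\zeta}\Big)^{1/100}.$$
All rates vanish at $\zeta=0$, and all tend to $\eta$ as $\zeta\to1$.

**The iterates stay in the half tube.** We have $|\arg w|<\alpha:=\pi/200$. Define $t_*\ge0$ by $e^{32t_*}=\max(|w|,1)$. Since $\operatorname{Re}w>0$ and $a_t\ge1$, we have $|w-1|\le|w+a_t|$ and $|w+a_t|^2\ge|w|^2+a_t^2$. It follows that
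$$|\eta_t|\le\eta\min\{1,2e^{32(t_*-\eta t)}\},$$
$$|\operatorname{Im}\eta_t|=\frac{\eta(1+a_t)|\operatorname{Im}w|}{|w+a_t|^2}\le2\alpha\eta\,e^{-32|\eta t-t_*|}.$$
Comparing the first bound with an integral gives $\sum_{u>t}|\eta_u|\le(t_*-\eta t)_++\frac1{16}$.

Let $y_t=\operatorname{Im}\theta_t$. Gradients are real at real points. So while $\|y_t\|\le\frac12$, (1) gives
$$\|y_{t+1}\|\le(1+16|\eta_t|)\|y_t\|+2|\operatorname{Im}\eta_t|.$$
By induction, for every $j$,
$$\|y_j\|\le\sum_{t<j}4\alpha\eta\,e^{-32|\eta t-t_*|}\,e^{16(t_*-\eta t)_++1}\le4e\alpha\sum_{t\ge0}\eta\,e^{-16|\eta t-t_*|}\le4e\alpha\big(2\eta+\tfrac18\big)<\tfrac12.$$
Hence $F(\zeta)=\mathbb E\,l(\theta_T)=\sum_mF_m\zeta^m$ is holomorphic and bounded by $1$ on the unit disk. In particular, $|F_m|\le1$.

**The coefficients are sums of diagrams.** Extend (4) by letting each node carry its own datapoint's loss. We claim that the $\zeta^m$ coefficient of $\theta_t$ is a linear combination of such vectors with at most $m$ nodes, with weights independent of the landscape. This follows by induction on $t$ from the expansion, valid near $\zeta=0$,
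$$\theta_{t+1}=\theta_t-\eta_t\sum_{q\ge0}\frac1{q!}\nabla^{q+1}l_{n_t}(0)[\theta_t,\dots,\theta_t,\cdot].$$
Indeed, each new node comes with a factor $\eta_t=O(\zeta)$.

Expanding $l(\theta_T)$ at $0$ adds a root, which carries a fresh datapoint. Taking expectations groups the nodes by datapoint. So $F_m$ is a fixed linear combination of diagrams with at most $m$ edges.

**The forecast.** Put $\zeta_d=1-d^{-1/2}$ and output $\sum_{m\le d}F_m\zeta_d^m$. This differs from $F(\zeta_d)$ by at most
$$\zeta_d^{d+1}/(1-\zeta_d)\le\sqrt d\,e^{-\sqrt d}.$$
At $\zeta_d$ we have $w\ge d^{1/200}$, so $0\le\eta-\eta_t\le2\eta e^{32\tau}d^{-1/200}$ for $t<T$. Run both schedules on the same datapoints. By (1) and Grönwall's inequality, their endpoints differ by at most $4\tau e^{48\tau}d^{-1/200}$. Thus $|F(\zeta_d)-L_T|\le8e^{49\tau}d^{-1/200}$. ∎

## B. How Forecasts Fail

### B.1. Proof of Proposition 4

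Our parameters satisfy $r\le1/100$ and $mr^3\le3$. With the convention $x_{m+1}=0$,
$$-\partial_jP=rx_j-x_j^2+\tfrac1{16}x_{j-1}^2+\tfrac18x_jx_{j+1}.\tag{6}$$

**Step 1: the functions are landscapes.** Let $z=x+iy$ with $\|y\|<1$, and put $Q=S(x)$. From $6x_j^2y_j^2\le\frac12x_j^4+18y_j^4$ we get
$$\operatorname{Re}S(z)\ge Q/2-17.$$
Next, $r\|x\|\le(mr^4Q)^{1/4}\le Q^{1/4}$. So by (6),
$$\|\nabla P(x)\|\le Q^{1/4}+\sqrt Q+\tfrac1{16}(r^2+\sqrt Q)+\tfrac18\sqrt Q\le1+2\sqrt Q.$$
Let $P_3$ be the homogeneous cubic part of $P$. Then $\operatorname{Im}P(z)=\nabla P(x)\cdot y-P_3(y)$, and $|P_3(y)|\le1$. Using $|\sin P|\le e^{|\operatorname{Im}P|}$,
$$|e^{-S(z)}\sin P(z)|\le\exp\big(19+2\sqrt Q-Q/2\big)\le e^{21}.$$
Hence $|l^{[m]}|\le1$ on the tube.

**Step 2: the diagrams agree.** Write $l=l^{[m]}$. We have
$$\partial_jl=\epsilon e^{-S}\big(\cos P\,\partial_jP-4x_j^3\sin P\big).\tag{7}$$
By (6) and (7), for $j\ge2$ every monomial in the Taylor series of $\partial_jl$ is divisible by $x_j$ or by $x_{j-1}^2$.

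Expand a diagram's value as a sum over labelings of its edges by coordinates. In a nonzero term, a node that meets an edge labeled $j\ge2$ must therefore meet another edge labeled $j$, or two edges labeled $j-1$.

We claim that, in such a term, each side of an edge labeled $j$ contains at least $2^{j-1}$ of the diagram's leaves. This is clear for $j=1$. For $j\ge2$, induct on the number of nodes on the chosen side. The edge's endpoint on that side leads onward through an edge labeled $j$, or through two edges labeled $j-1$. In either case the inductive hypothesis supplies $2^{j-1}$ leaves.

So a label greater than $k$ requires at least $2^{k+1}$ leaves. Diagrams with at most $2^k$ leaves thus involve only the first $k$ coordinates. They agree because $l^{[8k]}(x_1,\dots,x_k,0,\dots,0)=l^{[k]}(x_1,\dots,x_k)$.

**Step 3: descent stays in a box.** Let $\mathcal B=[0,5r/4]^m$. On $\mathcal B$, each summand of $P$ lies in $[-r^3/3,0]$. So there,
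$$-1\le-mr^3/3\le P\le0,\qquad0\le S\le3(5/4)^4r<0.08.\tag{8}$$
At a point $x\in\mathcal B$, put
$$a=\epsilon e^{-S}\cos P\in[\epsilon/3,\epsilon],\qquad b=-4\epsilon e^{-S}\sin P\in[0,4\epsilon].$$
By (6) and (7), the next iterate is
$$x_j^+=\psi(x_j)+\frac{\eta a}{16}\big(x_{j-1}^2+2x_jx_{j+1}\big),\qquad\psi(u)=u+\eta\big(a(ru-u^2)-bu^3\big).\tag{9}$$
For these fixed $a,b$, the function $\psi$ is increasing on $[0,5r/4]$, since $\psi'\ge1-\epsilon(2r+19r^2)>0$ there. Also $\psi(0)=0$. Thus
$$0\le x_j^+\le\tfrac54r+\eta ar^2\big(-\tfrac5{16}+\tfrac{75}{256}\big)\le\tfrac54r.$$
All iterates therefore lie in $\mathcal B$.

**Step 4: every link moves.** For $0\le u\le r/2$,
$$\psi(u)-u\ge\eta u\,\epsilon r\big(\tfrac16-r\big)\ge0.$$
Since $\psi$ is increasing, a coordinate that reaches $r/2$ never falls below it.

While $x_{j-1}\ge r/2$ and $x_j\le r/2$, equation (9) increases $x_j$ by at least $\eta\epsilon r^2/192$ per step. So $x_j$ reaches $r/2$ at most $\lceil96/(\eta\epsilon r)\rceil$ steps after $x_{j-1}$ does. As $x_0=r$, all coordinates lie in $[r/2,5r/4]$ whenever
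$$\tau\ge8k\Big(\frac{96}{\epsilon r}+1\Big).$$
The right side is at most $Ck^{4/3}$.

**Step 5: the losses differ.** On $[r/2,5r/4]$, the function $u^3/3-ru^2/2$ is convex, and it is at most $-r^3/12$ at both endpoints. So the long chain ends with
$$-1\le P\le-8kr^3/12=-\tfrac14.$$
Its loss is at most $-\epsilon e^{-0.08}\sin\frac14\le-\epsilon/5$.

By (8), the short chain always has $P\ge-1/8$, so its loss is at least $-\epsilon/8$. The gap is at least $3\epsilon/40$. ∎

### B.2. Proof of Proposition 5

We have $k>2$, and $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$. So both functions are landscapes. Their difference is $O(\theta^{d+1})$. In a tree with at most $d$ leaves, every degree is at most $d$, so those diagrams agree.

Descent on $l^1$ moves right from $0$. On $[0,k]$ it advances at least $\eta\operatorname{sech}^2(1)/(2k)\ge\eta/(5k)$ per step. Hence $\theta_T\ge k$ if $\tau\ge5k^2$. Moreover,
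$$\tanh^{d+1}(k/2)\ge1-2(d+1)e^{-k}=\tfrac12.$$
Thus $l^1(\theta_T)\le-\frac12(\tanh1+\frac12)<-\frac58$, whereas $l^0>-\frac12$ on all of $\mathbb R$. ∎

### B.3. Proof of Proposition 6

On the tube, $|l_\xi|\le\frac12\cosh1<1$. We first record three facts.

**(i) Diagrams have low degree in $\xi$.** At $0$, the even derivatives of $l_\xi$ are $\pm1/4$ and the odd ones are $\pm\xi/4$. A tree with at most $d$ leaves has fewer than $d$ nodes of degree at least $3$. It therefore has at most $2d$ nodes of odd degree. Its value depends only on the first $2d$ moments of $\xi$. For deterministic $\xi$, the value is a polynomial in $\xi$ of degree at most $2d$.

**(ii) Low-degree polynomials vary slowly.** A. A. Markov's inequality states that $\max|q'|\le m^2\max|q|$ on $[-1,1]$ for polynomials $q$ of degree at most $m$. So for $\deg q\le2d$ and $0<a\le1$,
$$|q(a)-q(0)|\le4ad^2\max_{[-1,1]}|q|.$$

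**(iii) A small tilt suffices to escape.** Suppose every datapoint equals $a\in(0,\frac1{10}]$. Then $\varphi_t=\theta_t+\arctan a$ obeys
$$\varphi_{t+1}=\varphi_t+\tfrac14\eta\sqrt{1+a^2}\,\sin\varphi_t,\qquad\varphi_0\ge a/2.$$
This sequence increases and stays below $\pi$. While $\varphi_t\le\pi/2$, it grows by a factor of at least $1+\eta/8\ge e^{\eta/10}$ per step. So if $\tau\ge10\log(\pi/a)$, then $\varphi_T\in[\pi/2,\pi]$ and
$$l_a(\theta_T)=\tfrac14\sqrt{1+a^2}\cos\varphi_T\le0.$$

**The two laws.** Take $a=1/(20Td^2)$. By (ii) and the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,1]$, of total variation at most $1/(5T)$, such that
$$\int q\,d\nu=q(a)-q(0)\qquad(\deg q\le2d).$$
Taking $q=1$ shows that its positive and negative parts $\nu^\pm$ have a common mass $\beta\le1/(10T)$. Define
$$\mu_0=\frac{\delta_0+\nu^+}{1+\beta},\qquad\mu_1=\frac{\delta_a+\nu^-}{1+\beta}.$$
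These probability laws share their first $2d$ moments. By (i), they agree on all diagrams with at most $d$ leaves. Their common mean $\bar\xi$ satisfies $|\bar\xi|\le\beta\le0.1$. Their common test loss $l=l_{\bar\xi}$ satisfies $|4l|\le1.1$ on $\mathbb R$.

**The two outcomes.** The condition in (iii) reads
$$\tau\ge10\log\tau+10\log(20\pi d^2/\eta).$$
Since $10\log\tau\le\tau/2+20$, it holds when $\tau\ge C\log(d/\eta)$.

Under $\mu_0$, with probability at least $0.9$ all $T$ datapoints equal $0$. In that event $\theta_T=0$ and $4l(\theta_T)=1$. So $4L_T\ge0.9-0.11=0.79$.

Under $\mu_1$, with probability at least $0.9$ all $T$ datapoints equal $a$. In that event $4l(\theta_T)\le4l_a(\theta_T)+|a-\bar\xi|\le0.2$. So $4L_T\le0.2+0.11=0.31$.

The two values of $L_T$ differ by at least $0.12$. ∎

## C. Proofs of the Theorems and Corollaries

### C.1. Proof of Theorem 1

**(a)** First suppose $\eta\ge1/d$. Then $\tau\le2c\log d$, and for small $c$ Proposition 3 gives error at most $Cd^{-1/400}$.

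Now suppose $\eta<1/d$. Then $\tau\le2c\log(1/\eta)$. For small $c$, Lemma 2 gives
$$|L_T-\Lambda(\tau)|\le36\eta^{1/4}\le36d^{-1/4}.$$
Consider all landscapes compatible with the observed diagram values. Let the forecast be the midpoint of the infimum and supremum of their values $\Lambda(\tau)$. Since $\tau\le c(\log d)^{4/3}$, Proposition 1 shows, for small $c$, that any two such values differ by at most $2e^{-\sqrt d}$. The total error is at most $Cd^{-1/4}$.

**(b)** If $h=\log(d/\eta)$, apply Proposition 6. Otherwise apply Proposition 4 with $k=\max(10^6,\lceil\log_2d\rceil)$, padding the short chain to dimension $8k\le C\log d$. ∎

### C.2. Proof of Theorem 2

For (a), repeat the argument above among landscapes of dimension $p$, with Proposition 2 in place of Proposition 1. We have $M\ge\frac14d^{1/(p+1)}$. If $\tau\le c(\log d)^2$ with $c$ small in terms of $p$, then $e^{4\sqrt{2\tau}}\le d^{1/(2p+2)}$. So compatible values of $\Lambda(\tau)$ differ by at most
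$$2\exp\big(16c(\log d)^2-\tfrac14d^{1/(2p+2)}\big)\le C/d,$$
with $C$ depending on $p$.

For (b), use Proposition 6 if $h=\log(d/\eta)$ and Proposition 5 otherwise. Pad the landscapes to dimension $p$. ∎

### C.3. Proofs of the corollaries

**Corollary 1.** Proposition 3 gives the forecast for $\tau\le c\log d$.

Conversely, let $a=1/(40d^2)$ and suppose $\tau\ge10\log(\pi/a)$. Apply a linear extended forecast to the noiseless landscapes $l_\xi$. By fact (i) of B.3, its output $q(\xi)$ is a polynomial of degree at most $2d$. Pointwise limits preserve this property.

Suppose the error is at most $1/20$ for all $\xi\in[-1,1]$. Then $|q|\le1$, so fact (ii) gives $|q(a)-q(0)|\le1/10$. The true losses at $\xi=0$ and $\xi=a$ would then differ by at most $1/5$. But the first is $1/4$, and by fact (iii) the second is at most $0$. ∎

**Corollary 2.** Let $c_1,C_1$ be the constants of Theorem 1, and take $\delta<c_1/2$. By part (b), error at most $\delta$ requires both
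$$(\log d)^{4/3}>\tau/C_1\qquad\text{and}\qquad\log d+\log(1/\eta)>\tau/C_1.$$
The first gives $\log d_*\ge(\tau/C_1)^{3/4}$. If $\eta\ge e^{-\tau/(2C_1)}$, the second gives $\log d_*\ge\tau/(2C_1)$.

By part (a), for large $\tau$ it suffices that $\log d\ge\tau/c_1$. If $\eta\le e^{-\tau/c_1}$, it suffices that $\log d\ge(\tau/c_1)^{3/4}$. ∎

**Corollary 3.** Define midpoint forecasts as in C.1. Proposition 1 bounds their error for the first two kinds of data, and the last sentence of Proposition 2 does so for the third.

The landscapes of Propositions 4 and 5 do not depend on $\eta$ or $T$. Let $\eta\to0$ at fixed $\tau$. By Lemma 2, their gaps in $L_T$ become gaps in $\Lambda(\tau)$. The two chains share the first two kinds of data, and the two ramps share the third. ∎
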